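# Silent Peers, Stable Fleet: A Cube-Root Law for Compensation Without Broadcasts on Generic Linearised Feeders

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverters on a shared feeder can cancel their reactions to one another if each hears its peers' actions at once. With the coupling known to relative error $\delta$, this keeps the fleet stable up to a coupling strength of order $1/\delta$. We determine how much of that margin survives when broadcasts are short, late or absent. We study linearised radial feeders with a known driver bounded away from zero and adversarial, time-varying, entrywise model errors. All inverters share a branch, and some branch separates two inverters from two others.

For almost every such feeder, the best threshold without broadcasts is $\delta^{-1/3+o(1)}$ as $\delta\to0$, for every fixed fleet size. Unlimited broadcasts delayed by two steps leave this exponent unchanged. With $\alpha\log_2(1/\delta)$ bits per inverter and step, for any $\alpha>0$, the exponent is $1/2$ under a one-step delay and $(1+\min\{\alpha,1\})/2$ without delay. The impossibility bounds cover all deterministic nonlinear compensators. The matching compensators encode actions as polynomials in the feeder's parameters and inject their formal derivatives. The jump to $1/2$ fails for rational parameters, so "almost every" cannot be dropped.

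## 1 Introduction

Inverters that regulate a feeder's voltage react to each other's injections, and strong reactions make the fleet oscillate (Farivar et al., 2013). Anonymous (2026) proposes PACT, in which each inverter predicts its reaction from broadcast actions and subtracts it. On a linearised feeder, exact estimates and trust $g$ multiply the instability threshold by $1/(1-g)$ (their Proposition C.12). A first-order observer that uses only the inverter's own residual lowers the threshold (their Proposition D.4). That paper leaves delayed and missing broadcasts to future work.

We ask how far any compensator can raise the threshold in those cases. An exact model can be stabilised at every severity, even in silence (Remark 3.3). We therefore allow a relative model error $\delta$ and ask for the exponent $\gamma$ in the best threshold $\delta^{-\gamma+o(1)}$.

**Three kinds of broadcast.** For almost every feeder of Section 3, the answer is as follows.

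| Broadcast per inverter and step | Exponent $\gamma$ |
|---|---|
| $\alpha\log_2(1/\delta)$ bits, $\alpha>0$, no delay | $(1+\min\{\alpha,1\})/2$ |
| $\alpha\log_2(1/\delta)$ bits, $\alpha>0$, one step late | $1/2$ |
| none, or any length at least two steps late | $1/3$ |

**Why existing methods fall short.** An inverter measures one number per step, while the state of $n$ inverters has $n$ coordinates. The classical remedy collects $n$ measurements before cancelling the state. Errors grow during the wait, and the resulting guarantee has exponent $1/n$.

**Our approach.** After a local change of its diagonal, the coupling is a matrix $\Lambda$ of polynomials in the feeder's parameters. There is a first-order differential operator $\partial$ with $\partial\Lambda=\Lambda^2$. Suppose the state is a vector $f$ of polynomials evaluated at those parameters, and inverter $i$ injects $\partial f_i$. At unit gain the next state is $\Lambda f+\partial f$, and it provokes the reaction

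$$\Lambda^2f+\Lambda\,\partial f=\partial(\Lambda f).$$

Entry $i$ is the derivative of the reaction that inverter $i$ has just measured. The inverter can thus predict it without learning any peer's action, provided it can recover a polynomial from its approximate value. A short checksum makes that possible.

**Contributions.**

1. **Compensators** that attain the table on almost every feeder of Section 3 (Section 4).
2. **Matching limits** on every such feeder, for all deterministic compensators (Theorem 5.1). With an exact model and no broadcasts, the least amplification of commands at severity $\sigma$ is $\sigma^{2+o(1)}$ on almost every such feeder (Theorem 5.2).
3. **An arithmetic obstruction.** With rational parameters, small $\alpha$ cannot give exponent $1/2$ (Proposition 5.3).

## 2 Related Work

**Decentralised stabilisation.** Fixed modes determine whether local time-invariant feedback can stabilise a known plant (Wang & Davison, 1973). Signalling through the plant and time-varying feedback enlarge what is possible (Kobayashi et al., 1978; Anderson & Moore, 1981). These results do not give the best margin against model error.

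**Nonlinear signalling.** Nonlinear decentralised laws can outperform linear ones (Witsenhausen, 1968), and quantisation makes the gap unbounded (Mitter & Sahai, 1999). Park & Sahai (2012) obtain constant-factor optimality for a scalar plant with two controllers. We determine only exponents, but for any number of controllers. Data-rate theorems (Tatikonda & Mitter, 2004) constrain the link from sensor to actuator, whereas here every actuator has its own sensor.

**Interference alignment.** Polynomial codewords decoded by Diophantine approximation come from real interference alignment (Motahari et al., 2010; Niesen & Whiting, 2012). The closest technique is that of Shomorony & Avestimehr (2014), whose relays re-evaluate a received polynomial at the entries of an inverse channel matrix. We differentiate it instead, and must also cancel an analogue state and the signals themselves in closed loop. The linear checksums follow Körner & Marton (1979). Using sumset inequalities to show a loss at rational coefficients follows Etkin & Ordentlich (2009). We know of no earlier determination of the exponents above.

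## 3 Problem Setting

Norms are the maximum norm and the matrix norm it induces.

**Definition 3.1 (Feeder).** There are $n$ inverters with ratings $s_i>0$ on a rooted tree. Branch $b$ has reactance $X_b>0$, and $T_b$ is the set of inverters downstream of it. The coupling is

$$G_{ij}=s_i\sum_{b:\ i,j\in T_b}X_b\quad(i\ne j),\qquad G_{ii}=0.$$

We require that **(T1)** some $T_b$ contains every inverter, and **(T2)** some $T_b$ has $2\le|T_b|\le n-2$.

This is the operator of Anonymous (2026, Proposition C.12), with fixed gains absorbed into $X_b$. Any line with at least four inverters on distinct non-root buses qualifies.

Fix a known driver $A(t)\in[a,1]$ with $a>0$, and put $\theta_t=-\sigma A(t)$ at severity $\sigma>0$. The executed actions start from $q(0)=q^{\rm cmd}(0)$ and obey

$$q(t)=q^{\rm cmd}(t)+\tilde u(t)+\theta_t\big(G+E(t)\big)q(t-1),\tag{1}$$

where $\tilde u$ is the correction. Commands and model errors are arbitrary, subject to

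$$\|q^{\rm cmd}(t)\|\le1,\qquad |E_{ij}(t)|\le\delta\,G_{ij}.$$

**Definition 3.2 (Compensator).** All inverters know the nominal feeder, the driver, $\sigma$ and $\delta$. After each step $t$, inverter $i$ broadcasts a $B$-bit message and chooses $\tilde u_i(t+1)$. Both are arbitrary deterministic functions of its own commands and executed actions through step $t$, and of the messages available to it. With delay $\tau\ge0$:

- the correction may use messages sent after steps up to $t-\tau$;
- the message may use those sent after steps up to $t-\max\{\tau,1\}$.

The *peak* is the supremum of $\|q(t)\|$ over all steps, commands and errors. The compensator is *stable* if its peak is finite. The *threshold* $\sigma_c(\delta;B,\tau)$ is the supremum of the severities that admit a stable compensator.

As in PACT's feeder rule, the correction does not depend on the current command. With immediate real-valued broadcasts, full predictive compensation leaves $q(t)=q^{\rm cmd}(t)+\theta_tE(t)q(t-1)$. This is stable when $\sigma\delta\rho(G)<1$.

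**Remark 3.3 (The classical guarantee).** Let $z^n+\sum_{j=1}^n a_jz^{n-j}$ be the characteristic polynomial of $G$. At every $n$-th step apply $\tilde u_i(t)=\sum_ja_j\theta_t\cdots\theta_{t-j+1}\,q_i(t-j)$, and otherwise apply zero. By Cayley–Hamilton, the transition over one period has norm $O(\sigma^n\delta)$ for $\delta\le1$. Hence $\sigma_c=\Omega(\delta^{-1/n})$ without broadcasts.

### 3.1 Generic feeders

Let $\xi$ list the reactances and ratings. The *height* $H(f)$ of an integer polynomial in these parameters is its largest absolute coefficient. Let $N_d$ count the monomials of degree at most $d$. A feeder is *generic* if, for all $d\ge1$ and $\eta>0$, there is $c>0$ such that

$$|f(\xi)|\ge c\,H(f)^{-(N_d-1)-\eta}\tag{2}$$

for every nonzero integer polynomial $f$ of degree at most $d$.

Kleinbock & Margulis (1998, Theorem A) prove that if analytic functions on a domain are linearly independent together with $1$, then their vector of values is almost nowhere very well approximable. For the nonconstant monomials this is (2). Thus, on each tree, Lebesgue almost every feeder is generic.

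## 4 Compensation by Differentiated Codewords

**Coupling representation.** Put $s(T)=\sum_{i\in T}s_i$. Let $s_T$, $\mathbf 1_T$ and $I_T$ be the rating vector, the all-ones vector and the identity, each set to zero outside $T$. Define

$$L_b=s_{T_b}\mathbf 1_{T_b}^{\top}-s(T_b)I_{T_b},\qquad \Lambda=\sum_bX_bL_b.$$

Then $\Lambda$ and $G$ agree off the diagonal. Inverter $i$ knows $q_i(t-1)$, so it may equivalently choose $u_i(t)=\tilde u_i(t)-\theta_t\Lambda_{ii}q_i(t-1)$. Eq. (1) becomes

$$q(t)=\theta_t\Lambda q(t-1)+u(t)+w(t),\qquad w(t)=q^{\rm cmd}(t)+\theta_tE(t)q(t-1),\tag{3}$$

with $q(-1)=u(0)=0$.

**Lemma 4.1 (Powers of the coupling are derivatives).** For $k\in\{2,3\}$ there are integer polynomials $F_{k,b}$ such that $\partial_k=\sum_bF_{k,b}\,\partial/\partial X_b$, applied entrywise, satisfies

$$\partial_k(\Lambda f)=\Lambda^kf+\Lambda\,\partial_kf\tag{4}$$

for every vector $f$ of polynomials.

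**Decoding.** Each inverter rounds the new part of its state to the value of an integer polynomial $f_i$. Its checksum is the list of coefficients modulo an integer $P$. The checksums of the $f_j$ determine that of $(\Lambda f)_i$, which together with an approximate value determines the polynomial $(\Lambda f)_i$. For any $\epsilon>0$ and large $\sigma$, checksums of $\epsilon\log_2\sigma$ bits suffice (Lemma A.2).

**Theorem 4.2 (Short broadcasts).** Fix a generic feeder, $\beta\in[0,1)$ and $\epsilon>0$. For all large $\sigma$ there is a compensator with $\tau=0$ and $B\le(\beta+\epsilon)\log_2\sigma$ whose peak is at most $\sigma^{1-\beta+\epsilon}$ whenever $\delta\|G\|\sigma^{2-\beta+\epsilon}\le1$. For $\beta=0$ the same holds with $\tau=1$.

**Removing the broadcasts.** The checksums can travel through the feeder itself. They then arrive one step too late for $\partial_2$, so we use $\partial_3$. Each inverter must also round its state before it has decoded the latest reaction. This creates a carry, which every inverter later reconstructs and cancels.

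**Theorem 4.3 (No broadcasts).** Fix a generic feeder and $\epsilon>0$. For all large $\sigma$ there is a compensator with $B=0$ whose peak is at most $\sigma^{2+\epsilon}$ whenever $\delta\|G\|\sigma^{3+\epsilon}\le1$.

## 5 Limits of Compensation

Here $c,C>0$ depend only on the feeder and on $a$.

**Theorem 5.1 (Limits on every feeder).** Put $\Phi=\sigma^2$ if $B=0$ or $\tau\ge2$. Otherwise put $\Phi=\sigma$ if $\tau=1$, and $\Phi=\sigma2^{-B}$ if $\tau=0$. On every feeder of Definition 3.1, any stable compensator has peak at least $c\Phi$, and its existence implies

$$\delta\sigma\max\{1,\Phi\}\le C.$$

For $\tau\ge1$ this also holds with messages of unlimited length.

**Theorem 5.2 (Critical exponents).** Fix a generic feeder of Definition 3.1.

**(i) Threshold.** Fix $\alpha\ge0$ and $\tau$, and let $B=\lfloor\alpha\log_2(1/\delta)\rfloor$. Then

$$\lim_{\delta\to0}\frac{\log\sigma_c(\delta;B,\tau)}{\log(1/\delta)}=\gamma:=\begin{cases}1/3&\alpha=0\text{ or }\tau\ge2,\\ 1/2&\alpha>0,\ \tau=1,\\ (1+\min\{\alpha,1\})/2&\alpha>0,\ \tau=0.\end{cases}$$

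**(ii) Amplification.** For $\delta=0$ and $B=0$, the infimum of the peak is $\sigma^{2+o(1)}$ as $\sigma\to\infty$.

The jump from $1/3$ to $1/2$ depends on the arithmetic of the parameters.

**Proposition 5.3 (Rational feeders).** If a feeder of Definition 3.1 has rational reactances and ratings, there is a constant $R>0$ such that $\sigma_c(\delta;B,\tau)\le C\,(2^{RB}/\delta)^{1/3}$ for all $\delta>0$, $B$ and $\tau$. In particular, Theorem 5.2(i) fails on this feeder when $\tau\le1$ and $0<\alpha<1/(2R)$.

## 6 Limitations and Future Work

The results are asymptotic for a fixed feeder. The exponents do not depend on $n$, but the constants and the $o(1)$ terms do, and we make no claim at practical values of $\delta$. The compensators need a shared nominal driver bounded away from zero and exact arithmetic on the nominal model. PACT needs neither.

Stability here means a uniform bound on trajectories in a model without saturation. We do not prove that differences between trajectories decay. The constructions tolerate every smaller class of errors, including a common error in the driver, but the limits on the threshold use errors that vary by entry.

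We leave open whether linear compensators attain $1/3$ on all generic feeders, and the exact exponents on rational ones.

## 7 Conclusion

On generic feeders satisfying (T1) and (T2), losing the broadcasts reduces the best threshold from order $1/\delta$ to $\delta^{-1/3+o(1)}$. Compensation from an inverter's own history can therefore go far beyond the observer analysed alongside PACT, with an exponent that does not shrink as the fleet grows. Broadcasts improve that exponent only if they are at most one step late.

## A Proofs

In a real-valued formula, a polynomial is evaluated at $\xi$ after any differentiation. To *know* a polynomial means to know its coefficients. We write $G_{\min}$ and $G_{\max}$ for the extreme off-diagonal entries of $G$. By (T1), $G_{\min}>0$.

### A.1 The feeder

*Proof of Lemma 4.1.* If $T_b\subseteq T_{b'}$, then $\mathbf 1_{T_{b'}}^\top L_b=0$ and $L_bs_{T_{b'}}=0$. Hence

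$$L_bL_{b'}=L_{b'}L_b=-s(T_{b'})L_b.\tag{5}$$

If the two sets are disjoint, both products vanish. These are the familiar product rules of hierarchical Laplacians, and on a tree no other case occurs. Thus $\Lambda^k=\sum_bF_{k,b}L_b$ for some integer polynomials $F_{k,b}$. The matrices $L_b$ contain no reactance, so $\partial_k\Lambda=\Lambda^k$. The Leibniz rule gives (4). □

Label the inverters so that a branch $b_0$ from (T2) has $1,3\in T_{b_0}$ and $2,4\notin T_{b_0}$. For $i\ne j$ put $\phi_{ij}=(\Lambda^2)_{ij}/\Lambda_{ij}$.

**Lemma A.1 (Four-inverter obstruction).** On every feeder, $\chi:=\phi_{13}+\phi_{24}-\phi_{14}-\phi_{23}<0$.

*Proof.* By (5), $\Lambda^2=-\sum_bX_b\mu_bL_b$, where

$$\mu_b=X_bs(T_b)+2\sum_{b'\text{ strictly upstream of }b}X_{b'}s(T_{b'}).$$

This increases strictly along the path to any inverter. Let $\pi_{ij}$ be the common part of the paths to $i$ and $j$. Then $-\phi_{ij}$ is the $X_b$-weighted mean of $\mu_b$ over $\pi_{ij}$, so extending the common path strictly lowers $\phi$.

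Both $\pi_{14}$ and $\pi_{23}$ are initial segments of the path to $b_0$ that omit $b_0$. The longer is strictly contained in $\pi_{13}$. The shorter lies on the paths to both $2$ and $4$, so it is contained in $\pi_{24}$. Adding the two resulting inequalities gives $\chi<0$. □

### A.2 Codewords and checksums

**Lemma A.2 (Codebook).** Fix a generic feeder, an integer $K\ge1$ and $\epsilon>0$. For all large $Z$ there are $d$, $H$ and an integer $P\ge1$ with the following properties. Let $\mathcal C$ be the integer polynomials of degree at most $d$ and height at most $H$. Let $\mathcal C^+$ be those of degree at most $d+K$ and height at most $KH$.

**(i) Rounding.** Every $y\in[-K,K]$ is within $1/Z$ of the value of some $f\in\mathcal C$.

**(ii) Decoding.** An element of $\mathcal C^+$ is determined by its checksum modulo $P$ and any number within $K/Z$ of its value.

**(iii) Size.** The elements of $\mathcal C$ have at most $Z^\epsilon$ distinct checksums, and $|\partial_kf(\xi)|\le Z^\epsilon$ for $f\in\mathcal C$ and $k=2,3$.

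*Proof.* Put $\eta=\epsilon/4$, $N=N_d$, $N'=N_{d+K}$ and

$$\omega=\frac{1+2\eta}{N-1},\qquad\omega'=\frac1{N'+1}.$$

Since $N'/N\to1$ as $d\to\infty$, we can fix $d$ with $\omega<\epsilon$ and $N(\omega-\omega')<\epsilon$. Set $H=Z^\omega$ and $P=\lceil Z^{\omega-\omega'}\rceil$. Constants in this proof do not depend on $Z$.

(iii) There are at most $P^N\le2^NZ^{N(\omega-\omega')}$ checksums, and $|\partial_kf(\xi)|=O(H)$. Both are below $Z^\epsilon$ for large $Z$.

(ii) Two distinct elements with the same checksum differ by $Pg$, where $g\ne0$ has height at most $2KZ^{\omega'}$. Apply (2) with degree $d+K$ and with $1$ in place of $\eta$. It gives $|Pg(\xi)|\ge cZ^{-N'/(N'+1)}$, which exceeds $2K/Z$ for large $Z$.

(i) For $j\ge0$, the $(2^j+1)^N$ polynomials with coefficients in $\{0,\dots,2^j\}$ have values in an interval of length $O(2^j)$. By the pigeonhole principle and (2), some nonzero $g_j$ of degree at most $d$ and height at most $2^j$ satisfies

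$$c\,2^{-j(N-1+\eta)}\le|g_j(\xi)|\le C\,2^{-j(N-1)}.$$

Let $J$ be the first index at which the right side is at most $1/Z$. Starting from $y$, for $j=0,\dots,J$ subtract an integer multiple $n_jg_j(\xi)$ that leaves a remainder of modulus at most $|g_j(\xi)|$. The displayed bounds give $|n_j|=O(2^{j\eta})$. So $f=\sum_jn_jg_j$ has value within $1/Z$ of $y$. Its height is $O(2^{J(1+\eta)})=O(Z^{(1+\eta)/(N-1)})$, which is at most $H$ for large $Z$. □

### A.3 The compensators

Three observations apply to both constructions.

First, it suffices to prove $\|q(t)\|\le Q$ under the hypothesis that $\|w(s)\|\le2$ for all $s\le t$, where $Q$ is the claimed peak. The assumption on $\delta$ then gives $\|w(t+1)\|\le1+\sigma\delta\|G\|Q\le2$, and induction removes the hypothesis.

Second, constants in $O(\cdot)$ below depend only on the feeder and $a$, and not on $K$. Choose $K$ larger than all of them. Choose it also so large that the entries of $\Lambda f$, $\Lambda^2f$ and $p-\Lambda f$ lie in $\mathcal C^+$ whenever $f,p\in\mathcal C^n$. The checksums of these entries are determined by those of $f$ and $p$.

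Third, signals at negative times are zero, and we set $\theta_t=-\sigma$ for $t<0$.

*Proof of Theorem 4.2.* Use Lemma A.2 with $Z=\sigma^{1-\beta}$. Put $\Delta=\sigma^{-\beta}$ and $\partial=\partial_2$. We maintain

$$q(t)=e(t)+\theta_t\Delta\big[\Lambda f(t-1)+\partial f(t-1)\big],\qquad e(t)=w(t)+\theta_t\Lambda r(t-1),\tag{6}$$

where $\|r(t-1)\|\le1/\sigma$ and inverter $i$ knows $f_i(t-1)\in\mathcal C$. This holds at $t=0$, and it implies $\|e(t)\|\le2+\|\Lambda\|$.

*Decoding.* By (6), $q_i(t)$ gives inverter $i$ the value of $(\Lambda f(t-1))_i$ to within $O(1/Z)$. The messages sent after step $t-1$, defined below, give its checksum. The inverter therefore knows this polynomial, and hence $e_i(t)$.

*Rounding.* Let $z_i(t)$ be a nearest integer to $e_i(t)/\Delta$ if $\beta>0$, and let $z_i(t)=0$ if $\beta=0$. By Lemma A.2(i), the inverters choose $f(t)\in\mathcal C^n$, of value $O(1)$, with

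$$e(t)=\Delta\big(z(t)+f(t)\big)+r(t),\qquad\|r(t)\|\le\Delta/Z=1/\sigma.$$

Inverter $i$ broadcasts $z_i(t)$ and the checksum of $f_i(t)$.

*Correction.* Each inverter can compute its entry of

$$u(t+1)=\theta_{t+1}\Delta\Big[\partial f(t)-\Lambda z(t)-\theta_t\,\partial\big(\Lambda f(t-1)\big)\Big].$$

By (6) and (4),

$$\Lambda q(t)=\Lambda r(t)+\Delta\Lambda\big(z(t)+f(t)\big)+\theta_t\Delta\,\partial\big(\Lambda f(t-1)\big).$$

Substitution into (3) gives (6) at $t+1$.

By Lemma A.2(iii), $\|q(t)\|=O(\sigma^{1-\beta+\epsilon})$ and each message takes $O(\sigma^{\beta+\epsilon})$ values. Running the construction with $\epsilon/2$ gives the stated bounds. If $\beta=0$, then $z\equiv0$, and nothing computed after step $t$ uses the messages of that step. Delay $\tau=1$ is then allowed. □

*Proof of Theorem 4.3.* Use Lemma A.2 with $Z=\sigma$, and put $\partial=\partial_3$.

*Signals.* Define recursively

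$$e(t)=w(t)+\theta_t\Lambda r(t-1),\qquad v(t)=e(t)+\theta_t\Lambda y(t-1).\tag{7}$$

Round $v_i(t)/\theta_t$ to $p_i(t)\in\mathcal C$. The remainder $v_i(t)-\theta_tp_i(t)$ has modulus at most $1$; round it to $f_i(t)\in\mathcal C$. Define $r(t)$, $y(t)$ and the carry $\kappa(t)$ by

$$v(t)=\theta_tp(t)+f(t)+r(t),\qquad y(t)=e(t)-r(t)=f(t)+\kappa(t).$$

By induction, $\|r\|\le1/\sigma$, $\|f\|\le2$ and $\|e\|\le2+\|\Lambda\|$. Thus $y$, $\kappa$ and $v/\theta_t$ are $O(1)$, and both roundings are within range. With the polynomial vector $g(t)=p(t)-\Lambda f(t-1)$, the definitions give

$$\kappa(t)=\theta_t\big(p(t)-\Lambda y(t-1)\big)=\theta_t\big(g(t)-\Lambda\kappa(t-1)\big).\tag{8}$$

Encode the checksums of $f_j(t)$ and $p_j(t)$ by one integer $0\le\nu_j(t)<\sigma^{2\epsilon}$. For $j=1,\dots,n$ put $m_j(t)=\sigma^{1+3j\epsilon}\nu_j(t)$.

*Invariant.* We maintain

$$q(t)=v(t)+\theta_t\theta_{t-1}\big[\Lambda^2y(t-2)+\partial f(t-2)\big]+m(t-1)+\theta_t\Lambda m(t-2).\tag{9}$$

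We also maintain that, before reading $q_i(t)$, inverter $i$ knows the whole vectors $m(s)$ and $\kappa(s)$ for $s\le t-3$, and its own $v_i(s)$, $f_i(s)$ and $m_i(s)$ for $s\le t-1$. All of this holds at $t=0$. After reading $q_i(t)$, the inverter takes four steps.

1. *Recover the checksums.* It subtracts the terms of (9) that contain $\partial f_i(t-2)$, $m_i(t-1)$ and $m_i(t-2)$. This gives $\sum_{j\ne i}G_{ij}m_j(t-2)$ to within $O(\sigma)$. Consider two different tuples $(\nu_j)_{j\ne i}$ with largest differing index $j^*$. Their sums differ by at least
$$\sigma^{1+3j^*\epsilon}\big(G_{\min}-nG_{\max}\sigma^{-\epsilon}\big)\ge\tfrac12G_{\min}\sigma^{1+3\epsilon}.$$
For large $\sigma$ it therefore knows all of $m(t-2)$.

2. *Recover the carry.* It now knows the checksums of $p(t-2)$ and $f(t-3)$, and hence those of $g(t-2)$. By (8), $g(t-2)$ has value $\Lambda\kappa(t-3)+O(1/\sigma)$. It decodes every entry of $g(t-2)$ and computes $\kappa(t-2)$ from (8).

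3. *Decode the first reaction.* By (7),
$$v_i(t-1)/\theta_{t-1}-(\Lambda\kappa(t-2))_i=(\Lambda f(t-2))_i+O(1/\sigma).$$
It decodes the polynomial $(\Lambda f(t-2))_i$.

4. *Decode the second reaction.* It removes all known terms from (9) and divides by $\theta_t\theta_{t-1}$. This leaves $(\Lambda^2f(t-2))_i+v_i(t)/(\theta_t\theta_{t-1})$, whose last term is $O(1/\sigma)$. It decodes the polynomial and obtains $v_i(t)$ exactly. It then computes $p_i(t)$, $f_i(t)$ and $m_i(t)$.

This restores the knowledge required at $t+1$.

*Correction.* Each inverter can now compute its entry of

$$\begin{aligned}u(t+1)={}&m(t)+\theta_{t+1}\theta_t\big[\partial f(t-1)-\Lambda^2m(t-2)\big]\\&-\theta_{t+1}\theta_t\theta_{t-1}\big[\Lambda^3\kappa(t-2)+\partial\big(\Lambda f(t-2)\big)\big].\end{aligned}$$

By (4), the last bracket equals $\Lambda\big[\Lambda^2y(t-2)+\partial f(t-2)\big]$. Substituting (9) into (3) therefore cancels every signal with index $t-2$ and leaves

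$$q(t+1)=w(t+1)+\theta_{t+1}\Lambda v(t)+\theta_{t+1}\theta_t\,\partial f(t-1)+m(t)+\theta_{t+1}\Lambda m(t-1).$$

Since $v(t)=r(t)+y(t)+\theta_t\Lambda y(t-1)$, this is (9) at $t+1$.

Finally, (9) and Lemma A.2(iii) give $\|q(t)\|=O(\sigma^{2+(3n+2)\epsilon})$. Replace $\epsilon$ by $\epsilon/(3n+3)$. □

### A.4 The limits

We first prove a local form of the stability theorem of Hyers (1941).

**Lemma A.3 (Approximate additivity).** Let $F_1,F_2$ be bounded on $[0,L]$. Suppose some function $h$ satisfies $|F_1(x)+F_2(y)+h(x+y)|\le\eta$ on $[0,L]^2$. Then there is $\lambda$ with $|F_j(x)-F_j(0)-\lambda x|\le14\eta$ on $[0,L]$ for $j=1,2$.

*Proof.* Assume $F_1(0)=F_2(0)=0$. For $x+y\le L$, comparing $(x,y)$ with $(x+y,0)$ gives $|F_1(x)+F_2(y)-F_1(x+y)|\le2\eta$. Taking $x=0$ gives $|F_2-F_1|\le2\eta$.

Put $\lambda=F_1(L)/L$, $D(x)=F_1(x)-\lambda x$ and $S=\sup|D|<\infty$. Then $D(L)=0$ and $|D(x)+D(y)-D(x+y)|\le4\eta$. For $x\le L/2$ this gives $|D(x)|\le S/2+2\eta$. For $x>L/2$ it gives $|D(x)|\le|D(L-x)|+4\eta\le S/2+6\eta$. Hence $S\le12\eta$. □

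*Proof of Theorem 5.1.* Fix a compensator with finite peak $Q\ge1$. Choose a run with $|q_j(t-1)|\ge Q/2$, and take $i\ne j$. The choices $E_{ij}(t)=\pm\delta G_{ij}$ produce values of $q_i(t)$ at least $aG_{\min}\delta\sigma Q$ apart. This is at most $2Q$, so $\delta\sigma\le C$.

*Probes.* Let $M\in[1,Q]$ be the supremum of $\max\{|q_1(t)|,|q_2(t)|\}$ over all runs and steps. A *probe of width* $W>0$ is a family of admissible runs, indexed by $(x,y)\in[0,W]^2$, with these properties:

- The runs coincide before some step $t$.
- At step $t$, $q_3$ is shifted by $x$, $q_4$ is shifted by $y$, and the other coordinates are fixed.
- At step $t$, inverter $3$'s command depends only on $x$, inverter $4$'s only on $y$, and the others are zero.
- All later commands and errors are zero.

The commands at $t=0$ provide a probe of width $1$. If $\delta>0$, choose a run with $|q_o(t-1)|\ge M/2$ for some $o\in\{1,2\}$. Varying $E_{3o}(t)$ and $E_{4o}(t)$ provides a probe of width $aG_{\min}\delta\sigma M/2$. It therefore suffices to prove that every probe satisfies

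$$M\ge c\,\Phi W.\tag{10}$$

The first probe then bounds the peak, and the second gives $\delta\sigma\Phi\le C$.

*Case $\tau=1$.* The correction $u_1(t+1)$ does not depend on $x$. So $q_1(t+1)$ varies by at least $aG_{\min}\sigma W$, which proves (10).

*Case $\tau=0$.* Fix $y=0$. Among $2^B+1$ equally spaced values of $x$, two make inverter $3$ send the same message after step $t$. No other message of that step depends on $x$. The two runs have the same $u_1(t+1)$, and their values of $q_1(t+1)$ differ by at least $aG_{\min}\sigma W2^{-B}$.

*Case $\tau\ge2$ or $B=0$.* Write $u_3(t+1)=\theta_{t+1}\psi_3(x)$ and $u_4(t+1)=\theta_{t+1}\psi_4(y)$. The other entries of $u(t+1)$ are constant. The functions $\psi_3$ and $\psi_4$ are bounded because the peak is finite.

For $o\in\{1,2\}$, the measurement $q_o(t+1)$ depends only on $\Lambda_{o3}x+\Lambda_{o4}y$, and hence so does $u_o(t+2)$. Apply (3) twice and divide $q_o(t+2)$ by $\theta_{t+2}\theta_{t+1}$. For some function $h_o$ of $\Lambda_{o3}x+\Lambda_{o4}y$,

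$$\Big|\Lambda_{o3}\big(\psi_3(x)+\phi_{o3}x\big)+\Lambda_{o4}\big(\psi_4(y)+\phi_{o4}y\big)+h_o\Big|\le\eta:=\frac{M}{a^2\sigma^2}.\tag{11}$$

Apply Lemma A.3 in the variables $\Lambda_{o3}x$ and $\Lambda_{o4}y$, with $L=G_{\min}W$, to obtain a slope $\lambda_o$. Evaluate its conclusion at $x=y=W_0:=WG_{\min}/G_{\max}$. With $\bar\psi_j=(\psi_j(W_0)-\psi_j(0))/W_0$, this gives

$$|\bar\psi_j+\phi_{oj}-\lambda_o|\le\frac{14\eta}{G_{\min}W_0}\qquad(o=1,2;\ j=3,4).$$

The alternating sum of these four expressions eliminates $\bar\psi_j$ and $\lambda_o$, so $|\chi|\le56\eta/(G_{\min}W_0)$. Since $\chi\ne0$ by Lemma A.1, we get $M\ge c\sigma^2W$. □

*Proof of Theorem 5.2.* Theorem 5.1 and $2^B\le\delta^{-\alpha}$ give $\sigma_c\le C\delta^{-\gamma}$ in every case. For the converse, take $\sigma=\delta^{-\gamma'}$ with $0<\gamma'<\gamma$, and let $\delta\to0$.

If $\gamma=1/3$, Theorem 4.3 applies with small $\epsilon$. If $\tau=1$ and $\alpha>0$, Theorem 4.2 applies with $\beta=0$ and small $\epsilon$.

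If $\tau=0$ and $\alpha>0$, we may assume $\gamma'>1/2$. Since $\gamma'<1$ and $2\gamma'-1<\alpha$, there is $\beta$ with

$$0<2-1/\gamma'<\beta<\min\{1,\alpha/\gamma'\}.$$

For small $\epsilon$ we have $\delta\sigma^{2-\beta+\epsilon}\to0$ and, eventually, $(\beta+\epsilon)\log_2\sigma\le B$. So Theorem 4.2 applies. Letting $\gamma'\uparrow\gamma$ proves (i).

Part (ii) combines Theorems 4.3 and 5.1 at $\delta=0$. □

*Proof of Proposition 5.3.* We use the Plünnecke–Ruzsa inequality (see Petridis, 2012). If finite nonempty subsets $S,Y$ of an abelian group satisfy $|S+Y|\le K|S|$, then $|kY-lY|\le K^{k+l}|S|$, where $kY$ is the $k$-fold sumset.

Multiplying the reactances by a fixed integer and dividing $\sigma$ by it, we may assume that $\Lambda$ has integer entries. Fix a stable compensator and a probe of width $W$. Put $\eta=M/(a\sigma)^2$ and $N=\lfloor W/\eta\rfloor+1$. Measure $x$, $y$, $\psi_3$ and $\psi_4$ in units of $\eta$, and restrict $x,y$ to $\{0,\dots,N-1\}$.

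Choose subsets $\mathcal A$ and $\mathcal B$, each of size at least $N2^{-B}$, on which inverters $3$ and $4$, respectively, send a constant message after step $t$. On $\mathcal A\times\mathcal B$, the derivation of (11) holds for every $\tau$, with right side $1$. The only change is that $h_o$ may also depend on the $nB$ bits sent after step $t+1$. Round $\psi_3$ and $\psi_4$ to integers, which raises the right side to at most $1+G_{\max}$.

Work in the ring $\mathbb Z[\iota]$ with $\iota^2=0$. Put

$$\hat\Lambda_{oj}=\Lambda_{oj}+\iota(\Lambda^2)_{oj},\quad\Gamma=\{x+\iota\psi_3(x):x\in\mathcal A\},\quad\Gamma'=\{y+\iota\psi_4(y):y\in\mathcal B\}.$$

The real part of an element of $\hat\Lambda_{o3}\Gamma+\hat\Lambda_{o4}\Gamma'$ takes $O(N)$ values. Given that part and the $nB$ bits, (11) leaves $O(1)$ values for its $\iota$-part. Hence

$$|\hat\Lambda_{o3}\Gamma+\hat\Lambda_{o4}\Gamma'|\le C\,2^{nB}N\qquad(o=1,2).$$

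Let $U=\hat\Lambda_{13}\hat\Lambda_{24}\Gamma$, $V=\hat\Lambda_{14}\hat\Lambda_{23}\Gamma$, $S=\hat\Lambda_{14}\hat\Lambda_{24}\Gamma'$ and $Y=U\cup V$. Multiplication by $\hat\Lambda_{oj}$ is injective, so $|S|=|\mathcal B|$. The two displayed bounds also apply to $U+S$ and $V+S$. Thus $|S+Y|\le K|S|$ with $K=2C\,2^{(n+1)B}$.

For the positive integers $P_1=\Lambda_{13}\Lambda_{24}$ and $P_2=\Lambda_{14}\Lambda_{23}$,

$$P_2\hat\Lambda_{13}\hat\Lambda_{24}-P_1\hat\Lambda_{14}\hat\Lambda_{23}=\iota P_1P_2\chi\ne0.$$

The sumset $(P_2+1)Y-P_1Y$ therefore contains $U+\{\iota P_1P_2\chi x:x\in\mathcal A\}$. This set has $|\mathcal A|^2$ elements, because the elements of $U$ have distinct real parts. Plünnecke–Ruzsa gives

$$N^22^{-2B}\le K^{P_1+P_2+1}N.$$

Hence $W/\eta<N\le C\,2^{RB}$ with $R=2+(n+1)(P_1+P_2+1)$. The probe of width $aG_{\min}\delta\sigma M/2$ now gives $\delta\sigma^3\le C\,2^{RB}$. □
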